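# SHARP PHASE TRANSITION OF EM SPARSE BAYESIAN LEARNING UNDER STRONG UNDERSAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We locate the recovery threshold of Sparse Bayesian Learning, run by its standard EM iteration from a constant initialization, for noiseless Gaussian measurements at small sampling ratio $\delta$. The dimension tends to infinity before the number of iterations, and recovery means vanishing mean-square error. As $\delta\to0$, the critical number of nonzeros per measurement is asymptotic to $1/(2\Lambda\log(1/\delta))$, where $\Lambda\le1$ is an explicit functional of the amplitude distribution. To this order, the threshold equals that of Bayes-optimal message passing supplied with the true prior. It exceeds the Donoho–Tanner threshold by the factor $1/\Lambda$, about $4.7$ for Gaussian amplitudes. The proof rests on an exact large-system law for the noiseless EM iterates, valid at every $\delta\in(0,1)$.

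***Index Terms*—** Sparse Bayesian Learning, phase transition, state evolution, large-system limit

## 1. INTRODUCTION

Sparse Bayesian Learning (SBL) fits one prior variance per coordinate by maximizing the evidence [3, 4]. In experiments it recovers signals that defeat $\ell_1$ minimization, especially when the amplitudes are unequal [4, 5]. For $\ell_1$ minimization the limit of recovery is the Donoho–Tanner curve [7]. To our knowledge, no counterpart has been established for SBL.

Xiao and Slock [1] sought to predict the error of SBL, without a signal prior, from a coordinate-wise law at its fixed points. Their sequel [2] adds a feedback correction on regular stationary branches, and leaves open when an algorithm selects such a branch. Earlier landscape results exclude spurious minima when the amplitudes are very widely separated [6]. Amplitude-dependent guarantees are known for other methods: reweighted $\ell_1$ minimization [8], matching pursuit with a known ranking [9], and Bayesian approximate message passing (AMP) at sublinear sparsity [10]. The last is governed by the same truncated second moment that appears below. Bayes-optimal AMP is the natural benchmark, because no first-order method improves on it in a bounded number of iterations [13, 14].

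For noiseless Gaussian measurements we prove (i) a coordinate-wise law for every EM iterate, with no assumption on the landscape; (ii) that the limiting error of these iterates is never below that of Bayes-optimal AMP; and (iii) that, to first order as the sampling ratio tends to zero, EM attains the threshold of Bayes-optimal AMP, for every amplitude distribution with finite variance. EM uses neither the sparsity nor that distribution.

## 2. SYSTEM MODEL AND ITERATION SETUP

Let $\mathbf y=\mathbf A\mathbf x$, where $\mathbf A\in\mathbb R^{m\times n}$ has independent $\mathcal N(0,1/m)$ entries and columns $\mathbf a_i$, and $m/n\to\delta\in(0,1)$. The signal is deterministic. Its empirical law converges, in the Wasserstein distance $W_2$, to the law of a variable $X$ that is zero with probability $1-\rho\delta$ and is otherwise drawn from $\pi$. Here $\rho\in(0,1]$ is the number of nonzeros per measurement, and $\pi$ has finite variance and no atom at zero.

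Start from $\gamma_{0,i}=\gamma_0>0$. With $\boldsymbol\Gamma_t=\mathrm{diag}(\gamma_{t,i})$ and $\mathbf Q_t=(\mathbf A\boldsymbol\Gamma_t\mathbf A^\top)^{-1}$, the noiseless EM iteration [4] is

$$\boldsymbol\mu_t=\boldsymbol\Gamma_t\mathbf A^\top\mathbf Q_t\mathbf y,\qquad w_{t,i}=\gamma_{t,i}\,\mathbf a_i^\top\mathbf Q_t\mathbf a_i,\qquad \gamma_{t+1,i}=\mu_{t,i}^2+\gamma_{t,i}(1-w_{t,i}).\tag{1}$$

Theorem 2 shows that $\mathrm{MSE}_t\triangleq\lim_n\|\boldsymbol\mu_t-\mathbf x\|^2/n$ exists in probability and is deterministic.

### 2.1. The threshold and a roadmap

Define

$$\Lambda\triangleq\sup_{\vartheta>0}\ \frac1{\vartheta^2}\int_{|x|\le\vartheta}x^2\,\pi(dx),\qquad L\triangleq\log(1/\delta).\tag{2}$$

**Theorem 1** (Sharp threshold)**.** *Fix $\pi$, $\gamma_0$ and $c\in(0,1)$. There are $\delta_0,c'>0$ such that, for all $\delta<\delta_0$:*

*(a) if $2\Lambda\rho L\le1-c$, then $\mathrm{MSE}_t=O((1+\delta/2)^{-t})$ as $t\to\infty$;*

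*(b) if $2\Lambda\rho L\ge1+c$, then $\mathrm{MSE}_t\ge c'\,\mathbb E X^2$ for every $t$.*

*The error of Bayes-optimal AMP also tends to zero in case (a), and obeys the same lower bound in case (b).*

The Donoho–Tanner threshold is $\rho\sim1/(2L)$ for every $\pi$ [7]. The supremum in (2) is attained, so $\Lambda<1$ unless all magnitudes are equal. Amplitudes uniform on $[-1,1]$ give $\Lambda=1/3$, and centered Gaussian amplitudes give $\Lambda\approx0.214$.

Section 3 derives the limiting iteration. Section 4 proves (b), and Section 5 proves (a).

### 2.2. Asymptotic regime and scope

As usual for AMP thresholds, $n\to\infty$ is taken at fixed $t$. We claim nothing about iteration counts that grow with $n$, or about noisy data. The proof gives no explicit value of $\delta_0$.

## 3. COORDINATE-WISE LAW ALONG THE TRAJECTORY

### 3.1. A limiting operator

Let $\xi_1,\xi_2,\dots$ be independent standard normals, independent of $X$, and let $\mathcal H=L^2(X,\xi_1,\xi_2,\dots)$. Gram–Schmidt applied to a suitably ordered dense family gives an orthonormal basis $(\varphi_j)$ in which $\varphi_j$ is a Lipschitz function of $(X,\xi_1,\dots,\xi_{j-1})$. Define

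$$J\varphi_j=\delta^{-1/2}\xi_j,\qquad W=(I+J)(I+J^*).$$

The variables $J\varphi$ are jointly Gaussian and independent of $X$. Moreover $J^*J=\delta^{-1}I$ and $J^*X=0$.

In finite dimension, run the orthogonal AMP recursion [14]

$$\mathbf u^j=\mathbf A\boldsymbol\varphi^j-\delta^{-1/2}\sum_{l<j}\mathbb E[\xi_l\varphi_j]\,\mathbf u^l,\qquad \boldsymbol\xi^j=\sqrt\delta\,(\mathbf A^\top\mathbf u^j-\boldsymbol\varphi^j),\tag{3}$$

where $\boldsymbol\varphi^j=\varphi_j(\mathbf x,\boldsymbol\xi^1,\dots,\boldsymbol\xi^{j-1})$ coordinate-wise. State evolution [11, 12] says that, for each $j$, the empirical law of $(\mathbf x,\boldsymbol\xi^1,\dots,\boldsymbol\xi^j)$ converges in $W_2$, in probability, to the law of $(X,\xi_1,\dots,\xi_j)$.

Say that a random vector $\mathbf v\in\mathbb R^n$ *represents* $V\in\mathcal H$ if, for every $\epsilon>0$, some Lipschitz function $V'$ of finitely many variables satisfies $\mathbb E(V-V')^2<\epsilon$ and $\Pr(\|\mathbf v-V'(\mathbf x,\boldsymbol\xi^1,\dots)\|^2>\epsilon n)\to0$.

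**Lemma 1** (Transfer)**.** *Every $V\in\mathcal H$ has a representative. Joint empirical laws of representatives converge in $W_2$ in probability, and coordinate-wise Lipschitz maps preserve representation. If $\mathbf v$ represents $V$, then its projection on the row space of $\mathbf A$ represents the projection of $V$ on the range of $I+J$.*

*Proof.* The first claims follow from state evolution and a diagonal argument. Since $J^*\varphi_j=\delta^{-1/2}\sum_{l<j}\mathbb E[\xi_l\varphi_j]\varphi_l$, (3) shows that $\mathbf A^\top\mathbf A\boldsymbol\varphi^j$ represents $W\varphi_j$. By linearity and boundedness, $\mathbf A^\top\mathbf A\mathbf v$ represents $WV$. With probability tending to one, the nonzero spectra of both operators lie in a fixed compact subset of $(0,\infty)$. The two projections are therefore uniform limits of the same polynomials. □

### 3.2. Leverages for data-dependent hyperparameters

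**Lemma 2** (Uniform self-averaging)**.** *Let $\gamma_1,\dots,\gamma_n>0$ depend on $\mathbf A$ in any way, and let their empirical law converge weakly in probability to that of a variable $\gamma>0$. If $\eta$ solves $\mathbb E[\eta\gamma/(1+\eta\gamma)]=\delta$, then the leverages $w_i$ in (1) satisfy*

$$\frac1n\sum_i\Big|w_i-\frac{\eta\gamma_i}{1+\eta\gamma_i}\Big|\to0\quad\text{in probability.}$$

*Proof.* Put $p_i=\log\gamma_i$. By the Cauchy–Binet formula, $F(\mathbf p)=\log\det(\mathbf A\boldsymbol\Gamma\mathbf A^\top)$ is convex, and its gradient is $\mathbf w$. For deterministic $\mathbf p$ in a fixed box $[-R,R]^n$, the Marchenko–Pastur log-determinant formula [15] gives $F=F_0+o(n)$ in probability, where

$$F_0(\mathbf p)=\min_{\eta>0}\Big\{\sum_i\log(1+\eta\gamma_i)-m\log\eta-m\Big\}.$$

When the singular values of $\mathbf A$ lie in a fixed compact subset of $(0,\infty)$, $F$ is the sum of a fixed Lipschitz function over the singular values of $\mathbf A\boldsymbol\Gamma^{1/2}$. That sum is $O(1)$-Lipschitz in $\sqrt m\,\mathbf A$. As in [16], it deviates by $\epsilon n$ with probability $e^{-\Omega(n^2)}$. Both $F$ and $F_0$ are $m$-Lipschitz in $\|\mathbf p\|_\infty$, so a net of size $e^{O(n)}$ gives $\sup|F-F_0|=o(n)$ on the box.

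Let $w_i^0=\eta\gamma_i/(1+\eta\gamma_i)$ at the minimizing $\eta$. Then $F_0(\mathbf p+\mathbf v)\le F_0(\mathbf p)+\langle\mathbf w^0,\mathbf v\rangle+\|\mathbf v\|^2/8$. Convexity of $F$, with $\mathbf v=\epsilon\,\mathrm{sign}(\mathbf w-\mathbf w^0)$, now gives $\|\mathbf w-\mathbf w^0\|_1=o(n)$ uniformly on any fixed box.

Finally, $\mathbf w$ is the diagonal of the projection on the row space of $\mathbf A\boldsymbol\Gamma^{1/2}$. Clipping $\epsilon n$ entries of $\mathbf p$ changes this projection by rank at most $2\epsilon n$, and so changes $\mathbf w$ by at most $2\epsilon n$ in $\ell_1$. Let $R\to\infty$. □

### 3.3. Limiting law of the iterates

Starting from the constant $\gamma_0$, define scalars $\eta_t>0$ and random variables $\mu_t,f_t\in\mathcal H$ by

$$\mathbb E\frac{\eta_t\gamma_t}{1+\eta_t\gamma_t}=\delta,\qquad\gamma_{t+1}=\mu_t^2+\frac{\gamma_t}{1+\eta_t\gamma_t},\tag{4a}$$

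$$\mu_t=\gamma_tg_t,\qquad g_t=f_t+Jf_t,\qquad X-\mu_t=J^*\mu_t.\tag{4b}$$

**Theorem 2** (Trajectory law)**.** *For every $\delta\in(0,1)$, system (4) has a unique solution. For each fixed $t$, the empirical law of $(x_i,(\mu_{u,i},\sqrt{\gamma_{u,i}})_{u\le t})$ converges in $W_2$, in probability, to the law of $(X,(\mu_u,\sqrt{\gamma_u})_{u\le t})$.*

*Proof.* Suppose that $\gamma=\gamma_t$ is integrable and bounded away from zero, and that $(\sqrt{\gamma_{t,i}})_i$ represents $\sqrt\gamma$. Equations (4b) say that $\mu_t$ minimizes $\mathbb E[\mu^2/\gamma]$ over $X+\ker(I+J^*)$.

For $E=\{\gamma>R\}$ and large $R$, Gaussianity gives $\|1_EJ\|\le1/2$. Any $v=-J^*v$ then satisfies $\|v\|\le2\delta^{-1/2}\|v1_{E^c}\|$. The quadratic form is thus coercive on the kernel, and the minimizer exists and is unique. So does $f_t$, since $I+J$ is bounded below.

By Lemma 1, choose representatives $\boldsymbol\mu',\mathbf g'$ of $\mu_t,g_t$ with $\mathbf A\boldsymbol\mu'=\mathbf y$ and $\mathbf g'$ in the row space. The actual vectors $\boldsymbol\mu$ and $\mathbf g=\boldsymbol\Gamma^{-1}\boldsymbol\mu$ have the same two properties. Hence $\langle\boldsymbol\mu-\boldsymbol\mu',\mathbf g-\mathbf g'\rangle=0$.

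A union bound over Gaussian submatrices gives the following spreading property, for some $c_1>0$ and with probability tending to one. Every vector in the kernel or row space keeps a fraction $c_1$ of its norm when any $c_1n$ coordinates are deleted. Together with $\sum\gamma_ig_i^2=\langle\mathbf x,\mathbf g\rangle$, this gives $\|\mathbf g\|=O(\sqrt n)$, and then $\|\boldsymbol\mu\|=O(\sqrt n)$.

Outside $o(n)$ coordinates, $\gamma_i$ is bounded below and $\mu_i'-\gamma_ig_i'=o(1)$. On the exceptional coordinates,

$$(\mu_i-\mu_i')(g_i-g_i')\ge-|\mu_ig_i'|-|\mu_i'g_i|-|\mu_i'g_i'|,$$

and the right side sums to $o(n)$ because representatives are uniformly square integrable. So $\mathbf g-\mathbf g'$ has norm $o(\sqrt n)$ on the other coordinates. Thus $\boldsymbol\mu-\boldsymbol\mu'$ tends to zero in empirical measure, and spreading gives $\|\boldsymbol\mu-\boldsymbol\mu'\|=o(\sqrt n)$.

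Lemma 2 and uniform integrability now show that $(\sqrt{\gamma_{t+1,i}})_i$ represents $\sqrt{\gamma_{t+1}}$. □

Write $d_t=X-\mu_t$, $Z_t=Jf_t$ and $e_t=f_t-\eta_td_t$. The leave-one-out statistic of [1] corresponds to

$$r_t\triangleq g_t+\eta_t\mu_t=\eta_tX+Z_t+e_t.\tag{5}$$

The law proposed in [1] amounts to omitting the feedback term $e_t$. We have to control it.

## 4. FAILURE ABOVE THE THRESHOLD

Let $\mathrm{mmse}(\tau^2)$ be the Bayes error for estimating $X$ from $X+\tau\xi_1$. Bayes-optimal AMP has errors $v_0=\mathrm{Var}(X)$ and $v_{s+1}=\mathrm{mmse}(v_s/\delta)$, which decrease to a limit $v_\infty$. The next proof adapts the argument of [14].

**Proposition 1** (Bayes bound)**.** *For all $\delta\in(0,1)$ and all $t$, $\mathrm{MSE}_t\ge v_\infty$.*

*Proof.* Let $\mathcal G_0$ be trivial, and let $\mathcal G_{s+1}$ be generated by $X+JX$ and $JL^2(\mathcal G_s)$. These $\sigma$-fields increase to a limit $\mathcal G$.

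Put $d=X-\mathbb E[X|\mathcal G_s]$. Then $\mathcal G_{s+1}$ is generated by $X+Jd$ and by $JL^2(\mathcal G_s)$, which is independent of $(X,Jd)$. By induction, the Bayes error given $\mathcal G_s$ is $v_s$. It remains to show that $\mu_t$ is $\mathcal G$-measurable.

Let $\mathcal V_s=\mathbb RX+L^2(\mathcal G_s)$. If $\varphi\perp\mathcal V_s$, then $J\varphi$ is independent of $\mathcal G_{s+1}$. Hence $J^*L^2(\mathcal G_{s+1})\subset\mathcal V_s$. Also $(I+J)\mathcal V_s\subset L^2(\mathcal G_{s+1})$. Therefore $L^2(\mathcal G)$ contains $WX$ and is invariant under the self-adjoint operator $W$.

Conditioning on $\mathcal G$ thus preserves the constraint $W\mu=WX$. If $\gamma_t$ is $\mathcal G$-measurable, conditioning does not increase $\mathbb E[\mu^2/\gamma_t]$. By uniqueness $\mu_t$ is $\mathcal G$-measurable, and so is $\gamma_{t+1}$. □

*Proof of Theorem 1(b).* Choose $\vartheta$ with $\int_{|x|<\vartheta}x^2d\pi\ge\Lambda\vartheta^2/(1+c/2)$, and put $\tau^2=\vartheta^2/(2L)$. At an observation $u$, the likelihood ratio of any amplitude against zero is at most $e^{u^2/2\tau^2}$. The posterior mean is therefore $O(\delta^{1-u^2/\vartheta^2})$, which vanishes on compact subsets of $(-\vartheta,\vartheta)$. For small $\delta$,

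$$\mathrm{mmse}(\tau^2)\ge(1-o(1))\,\rho\delta\int_{|x|<\vartheta}x^2d\pi\ge\delta\tau^2 .$$

By monotonicity and induction, $v_s\ge\mathrm{mmse}(\tau^2)\ge c'\,\mathbb EX^2$ for all $s$. Apply Proposition 1. □

## 5. RECOVERY BELOW THE THRESHOLD

We do not try to keep null coordinates inactive. We show that false activations can absorb only a residual aligned with the leading directions of the past residuals. Such a residual cannot persist below the threshold.

It suffices to treat an arbitrary sequence $\delta\to0$ with $2\Lambda\rho L\le1-c$. Terms $o(1)$ refer to this sequence and are uniform in the time, the test vector and the sample point. Vector errors are measured in norm.

### 5.1. Normalization and exact identities

Integrals, norms and inner products now use the measure $\nu=(2L/\delta)\Pr$, which we call *mass*. Let $S=\{X\ne0\}$ and $N=S^c$. Then $\nu(S)=2\rho L$ and $\|X\|$ are bounded, and

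$$\|X1_{\{|X|\le\vartheta\}}\|^2\le(1-c)\vartheta^2\qquad(\vartheta>0).\tag{6}$$

For a unit vector $\varphi$, $J\varphi\sim\mathcal N(0,1/(2L))$, while the total mass is $2Le^L$. So $\|J\varphi\,1_{\{|J\varphi|>2\}}\|=o(1)$, and

$$\|1_EJ\|\le2\nu(E)^{1/2}+o(1),\qquad\|1_SJ\|=o(1),\qquad\|1_EJ\|=o(\delta^{-1/2})\ \text{ if }\Pr(E)=o(1).\tag{7}$$

We also use a *ball property*. Given finitely many $v_j\in\mathcal H$ with $\sum\|v_j\|^2=O(1)$, every sample point outside a set of mass $o(1)$ admits $\psi\in\mathcal H$ with

$$\|\psi\|\le1,\qquad\sum_j(Jv_j-\langle v_j,\psi\rangle)^2=o(1).\tag{8}$$

Indeed, $\sum(Jv_j)^2=O(1/L)$ with probability at least $1/2$. By Gaussian isoperimetry [17], enlarging this event by radius $R$ in standard Gaussian coordinates leaves out probability at most $e^{-R^2/2}$. Take $R=\sqrt{2L}(1+L^{-1/3})$ and rescale the displacement.

Define

$$\alpha_t=\frac1{\gamma_t},\quad w_t=\frac{\eta_t}{\alpha_t+\eta_t},\quad\chi_t=\mu_tg_t-w_t,\quad a_t=\alpha_0+\sum_{u<t}\eta_u,\quad b_t=\delta a_t .$$

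Then $\gamma_{t+1}=\gamma_t(1+\chi_t)$ and $r_t=(\alpha_t+\eta_t)\mu_t$. The scalar $b_t$ serves as a clock. Put $\Phi(\chi)=\chi-\log(1+\chi)$.

**Lemma 3** (Exact identities)**.** *We have $\alpha_t\le a_t$ and $\eta_t\le b_t/(1-\delta)$. For small $\delta$,*

$$\alpha_{t+1}=\alpha_t+\eta_t-r_t^2+\ell_t\in[\alpha_t-g_t^2,\ \alpha_t+\eta_t],\qquad\ell_t\triangleq\frac{r_t^4}{\alpha_t+\eta_t+r_t^2},\tag{9}$$

$$H_t\triangleq\frac1{a_t}\sum_{u<t}\frac{g_u^2}{1+\chi_u}\le\frac1{a_t}\Big(a_0+\sum_{u<t}\frac{\eta_u}{1+\eta_u\mu_u^2}\Big)\le1,\tag{10}$$

$$Y_t\triangleq\int\mu_tg_t=\langle X,f_t\rangle,\qquad\|f_t\|^2\le2b_tY_t,\qquad\|f_t\|\le2b_t\|X\|,\tag{11}$$

$$\sum_{u<t}\int\Phi(\chi_u)\le Y_0+2L\log(a_t/a_0).\tag{12}$$

*Proof.* Equation (9) rewrites (4a), and its lower bound uses $1/(1+\chi)\ge1-\chi$. The bounds on $\alpha_t$ and $\eta_t$ follow. For (10), sum the identity

$$\frac{g_u^2}{1+\chi_u}=\alpha_u-\alpha_{u+1}+\frac{\eta_u}{1+(\alpha_u+\eta_u)\mu_u^2}.$$

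For (11), use $\langle d_t,g_t\rangle=0$, $Y_t\ge\|g_t\|^2/a_t$ and $\|g_t\|\ge(\delta^{-1/2}-1)\|f_t\|$.

For (12), note that $(\eta_t,\mu_t)$ minimizes $\int[\log(1+\eta\gamma_t)+\mu^2/\gamma_t]-2L\log\eta$ over $\eta>0$ and feasible $\mu$. Replacing $\gamma_t$ by $\gamma_{t+1}$ changes the integrand by

$$\log(1+w\chi)-\frac{(w+\chi)\chi}{1+\chi}.$$

This increases in $w\le1$ and equals $-\Phi(\chi)$ at $w=1$. Since $\gamma_t\ge1/a_t$, the minimum falls in total by at most the right side of (12). □

### 5.2. Quiet times

Call a time *homogeneous* if $\mathbb E[1-\alpha_t/a_t]=o(1)$. At such a time, drop the index $t$. Let $U\subset N$ have probability $o(1)$, and suppose $\alpha\ge a/100$ on $R=N\setminus U$. Then $a\gamma1_R-1$ is bounded and tends to zero in probability, so (7) gives $\mu1_R=a^{-1}(Jf+o(\delta^{-1/2}\|f\|))$. Also $J^*(\mu1_S)=-J^*(d1_S)=o(\|d\|)$. Consequently

$$\|\mu1_R\|=o\Big(\frac{\|f\|}b\Big),\qquad\int_R\mu g=(1+o(1))\frac{\|f\|^2}b,\qquad\int_Rw=(2+o(1))\frac{L\eta}b,\tag{13}$$

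$$d=f/b+J^*(\mu1_U)+o(\|f\|/b+\|d\|).\tag{14}$$

Call a homogeneous time *quiet* if $\tau_t\triangleq\nu(N\cap\{\alpha_t<a_t/2\})=o(1)$.

**Lemma 4** (Quiet times)**.** *At a quiet time,*

$$\eta=(1+o(1))b,\qquad\|d\|\le2\|f\|/b,\qquad\|e\|+\|f1_N\|=o(\|f\|).$$

*There is an absolute $T_*\in(0,1)$ with the following property. Suppose that $s,\dots,t-1$ are quiet, that $s=0$ or $a_s\le a_t/4$, and that $\sum_{s\le u<t}\|f_u\|^2\le T_*a_t$. Then $t$ is quiet. For a given $s$, the $o(1)$ terms do not accumulate with $t$.*

*Proof.* Take $U=N\cap\{\alpha<a/2\}$. Since $\int w=2L$ and $\nu(S\cup U)=O(1)$, (13) gives the claim on $\eta$. Equations (7) and (14) give $\|d\|\le2\|f\|/b$ and $\|e\|\le(5\sqrt{\tau_t}+o(1))\|f\|$. On $N$ we have $f=e-\eta\mu$ and $\eta|\mu|\le|Z|+|e|$. Using the last bound on $U$ and (13) on $R$ bounds $\|f1_N\|$.

For the second claim, (9) gives, on $N$,

$$a_t-\alpha_t\le a_s-\alpha_s+2\sum_{s\le u<t}(Z_u^2+e_u^2).$$

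Hence $\mathbb E[1-\alpha_t/a_t]\le\mathbb E[1-\alpha_s/a_s]+O(1/L)$. By (8), $\sum Z_u^2\le2T_*a_t$ outside mass $o(1)$. For small $T_*$, Markov's inequality applied to $\sum e_u^2$ yields $\tau_t\le o(1)+\frac12\max_{s\le u<t}\tau_u$. □

By (11) and induction, there is a constant $b_*>0$ such that all times with $b_t\le2b_*$ are quiet.

### 5.3. The memory operator

In Sections 5.3–5.5, fix a horizon $b^*$ and consider times with $b_*\le b_t\le b^*$. Constants in $\lesssim$ may depend on $b^*$. The right side of (12) is $O(L^2)$. Define

$$K_t\varphi=\frac1{a_t}\sum_{u<t}\langle f_u,\varphi\rangle f_u .$$

**Lemma 5** (Memory bound)**.** *We have $\|K_t\|\le1+o(1)$. For $B\subset S$, $\|1_BK_t\|^2\le\int_BH_t+o(1)$.*

*Proof.* For a unit vector $\psi$, $(I+J)K_t\psi=a_t^{-1}\sum_u\langle f_u,\psi\rangle g_u$, and the coefficients $\langle f_u,\psi\rangle$ are bounded. Cauchy–Schwarz, the bound $\chi\le1/L+CL\Phi(\chi)$ and (12) give

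$$|(I+J)K_t\psi|^2\le H_t\big((1+1/L)\langle\psi,K_t\psi\rangle+\Xi\big),\qquad\Xi\ge0,\quad\int\Xi\lesssim\delta L^3.\tag{15}$$

Let $\psi$ be a top eigenvector, with eigenvalue $\lambda$. For fixed small $\epsilon$, the mass of $\{J\psi>1-\epsilon\}$ diverges, whereas that of $\{|\psi|>\epsilon\}\cup\{\Xi>\epsilon\}$ is bounded. Thus $\lambda^2(1-2\epsilon)^2\le(1+1/L)\lambda+\epsilon$, which proves the first claim. For the second, integrate (15) over $B$ and use $\|1_SJ\|=o(1)$. □

### 5.4. Control of false activations

Call a time with $b_t\ge b_*$ *good* if $\int\Phi(\chi_t)\le\delta^{3/4}$, and *bad* otherwise. By (12) there are $o(1/\delta)$ bad times. At a good time, define the falsely active set and its total amplitude by

$$I_t=N\cap\{w_t\ge\delta^{1/4},\ r_t^2\ge(1-1/L)\eta_t\},\qquad\theta_t=\int_{I_t}|\mu_t| .$$

To measure the feedback on null coordinates, put $\bar e_u=1_N(|e_u|+|Z_u|1_{\{|Z_u|>2\|f_u\|\}})$, with $f_u$ in place of $e_u$ at bad times. Let

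$$D_t'=\delta\sum_{u<t}b_u\bar e_u,\qquad D_t=D_t'+\delta\sum_{u<t}\bar e_u^2,\qquad\mathcal E_t=\delta\sum_{u<t}\|\bar e_u\|^2 .$$

Sum (9), using only the interval bound at bad times. On $N$ this gives

$$\Big|\delta\alpha_t-b_t+\delta\sum_{u<t}Z_u^2-\delta\sum_{u<t,\ u\text{ not bad}}\ell_u\Big|\lesssim D_t+o(1).\tag{16}$$

**Proposition 2** (False activations)**.** *The clock $b_t$ passes $b^*$ in finite time. Until then, all times are homogeneous, $\delta\sum_{u<t}b_u^2\lesssim1$, and*

$$\int\min(D_t,D_t^2)=o(1),\qquad\|1_NK_t\|=o(1).$$

*At good times, $\eta_t=(1+o(1))b_t$ and $\theta_t\lesssim1$, and for every $B\subset S$,*

$$\|d_t1_B\|\le\|f_t\|/b_t+\theta_t\|1_BK_t\|+o(1),\qquad\sqrt{\eta_t}\,\theta_t\le Y_t+o(1).\tag{17}$$

*Proof.* We argue by induction on $t$. Assume that $\mathcal E_t\le\mathcal E_*$, a small constant, and that $\eta_u\ge b_u/2$ and $\theta_u\lesssim1$ at earlier good times. By Lemma 4, $\mathcal E_t=o(1)$ when $b_t$ first reaches $b_*$.

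The hypothesis gives $\delta\sum_{u<t}b_u^2\lesssim1$, so (8) applies to the vectors $\sqrt\delta f_u$. It gives $\delta(t-s)\lesssim b_t-b_s+o(1)$ whenever $b_s\ge b_*$. By Cauchy–Schwarz it also gives

$$\|D_t'\|^2+\int\min(D_t,D_t^2)\lesssim\mathcal E_t.\tag{18}$$

*Step 1: only $I_t$ matters.* Since $\mathbb E[\delta\sum Z_u^2]\lesssim1/L$, (16) and (18) show that $t$ is homogeneous. Let $U=N\cap\{\alpha_t<a_t/100\}$. Outside a set of bounded mass, points of $U$ satisfy $\sum Z_u^2\ge0.97a_t$. Lemma 5 and Gaussian concentration then give $\nu(U)\lesssim\delta^{-1/20}$.

Suppose $t$ is good. On $E=\{w\ge\delta^{1/4},\ \mu g<(1-1/L)w\}$ we have $\Phi(\chi)\gtrsim\delta^{1/2}/L^2$, so $\nu(E)=o(1)$. Therefore

$$\int_Uw\le\delta^{1/4}\nu(U)+\nu(E)+2Y\lesssim1,$$

and (13) gives $\eta=(1+o(1))b$.

Since $\mu g=w(1-w)r^2/\eta$, a point of $U\setminus I$ either lies in $E$ and has $|\mu|\lesssim1$, or has $|\mu|\lesssim\delta^{1/4}|g|$. By (7), both $\mu1_{U\setminus I}$ and its image under $J^*$ have norm $o(1)$.

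Put $P=1+\|\mu1_I\|$ and $q=J^*(\mu1_I)$. Where $w\le1/2$ we have $|\mu|\lesssim(w\mu g)^{1/2}$, and $U\cap\{w>1/2\}$ has bounded mass. So $\theta\lesssim P$ and $\|q\|\le2\theta+o(P)$. Now (13) and (14) yield

$$\|\mu1_{N\setminus I}\|=o(1),\qquad d=f/b+q+o(P),\qquad e=-bq+o(P).\tag{19}$$

*Step 2: the accumulated activity of a null coordinate is small.* Summing over good $u<t$, let

$$M=\delta\sum|\mu_u|1_{I_u},\qquad M'=\delta\sum\mu_u^21_{I_u}.$$

On $I_u$ we have $|r_u|\gtrsim1+|\mu_u|$, hence $\ell_u\ge\frac12\min(r_u^2,|r_u|^3|\mu_u|)\gtrsim|\mu_u|+\mu_u^2$.

By (8) and Lemma 5, outside a set $E'$ of mass $o(1)$ we have $\delta\sum_{u<s}Z_u^2\le b_s+o(1)$ simultaneously for all $s\le t$ with $b_s\ge b_*$. Everywhere on $N$, this sum is $\lesssim1+D_t$. Apply (16) just after the last time at which a given point was active. There $\delta\alpha=o(1)$, so

$$M+M'\lesssim D_t+1_{E'}+o(1).\tag{20}$$

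Also $M^2\lesssim M'$ and $\int M\lesssim1$. Hence

$$M^2\lesssim\min(D_t,D_t^2)+1_{E'}+o(1)M,\qquad\|M\|^2\lesssim\mathcal E_t+o(1).\tag{21}$$

On $N$ we have $|f_u|\le\bar e_u+\eta_u|\mu_u|$ at good times and $|f_u|\le\bar e_u$ at bad times. Lemma 4 covers the times before $b_*$. With (18), (19) and (21),

$$\|1_NK_t\|^2\lesssim\Big\|1_N\,\delta\sum_{u<t}b_u|f_u|\Big\|^2\lesssim\mathcal E_t+o(1).\tag{22}$$

*Step 3: active nulls align with the memory.* Let $t$ be good and let $\varphi$ be a unit vector. Apply (8) to $\varphi$ and the vectors $\sqrt\delta f_u$. On $I_t$, (16) forces $\langle\psi,K_t\psi\rangle\ge1-CD_t-o(1)$. Since $0\preceq K_t\preceq1+o(1)$, we get $\|\psi-K_t\psi\|^2\lesssim D_t+o(1)$. So on $I_t$, outside mass $o(1)$,

$$|J\varphi|\le\|K_t\varphi\|+C\sqrt{D_t}+o(1).$$

For any function $D\ge D_t$, any $\zeta\in(0,1)$ and $\Omega=\{D>\zeta\}$, it follows from (7) that

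$$|\langle q,\varphi\rangle|\le\theta\|K_t\varphi\|+C\int_{I\setminus\Omega}|\mu|\sqrt D+2\nu(\Omega)^{1/2}\|\mu1_{I\cap\Omega}\|+o(P).\tag{23}$$

Take $D=D_t$ and $\varphi$ supported on $N$. If $\zeta$ and then $\mathcal E_*$ are small enough, (18) and (22) give $\|q1_N\|\le P/2$. Since $d=-\mu$ on $N$, (19) gives $P\lesssim1$. Hence $\theta+\|e\|\lesssim1$. These constants do not grow along the induction, because the earlier bounds on $\theta_u$ entered (22) only through its $o(1)$ term.

*Step 4: the feedback stays small.* Take $s\le t$ with $b_s\ge b_*$ and $b_t-b_s\le\zeta$. Apply (23) at each good $u\in[s,t)$, always with $D=D_t$. Square, use Cauchy–Schwarz on the integral, and sum. By (19) and (22),

$$\mathcal E_t-\mathcal E_s\lesssim\zeta\mathcal E_t+\int_{\Omega^c}MD_t+\nu(\Omega)\int_\Omega M'+o(1).$$

By (21), the first integral is $\lesssim\int_{\Omega^c}D_t^2+o(1)\lesssim\|D_t'\|^2+\zeta\mathcal E_t+o(1)$. Splitting the sum at $s$ gives $\|D_t'\|^2\lesssim\mathcal E_s+\zeta\mathcal E_t+o(1)$. By (18) and (20), the last product is $\lesssim\zeta^{-3}\mathcal E_t^2+o(1)$. Thus

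$$\mathcal E_t\le C\mathcal E_s+C(\zeta+\zeta^{-3}\mathcal E_*)\,\mathcal E_t+o(1),$$

where $C$ does not depend on $\zeta$ or $\mathcal E_*$. Choose $\zeta$, and then $\mathcal E_*$, to make the middle coefficient at most $1/2$. A bounded number of clock intervals of length $\zeta$ covers the horizon, so $\mathcal E_t=o(1)$.

One further step adds only $O(\delta)$ to $\mathcal E_t$, which closes the induction. Each good step advances the clock by at least $\delta b_*/2$, so the clock passes $b^*$.

*Step 5: proof of (17).* Since $\mathcal E_t=o(1)$, letting $\zeta\to0$ slowly in (23) gives $|\langle q,\varphi\rangle|\le\theta\|K_t\varphi\|+o(1)$. With (19), this proves the first inequality. It also gives $\|e1_N\|=o(1)$, and hence $\|f\|^2\ge\eta^2\|\mu1_I\|^2-o(1)$. Since $\mu g\ge0$, (13) yields

$$Y\ge\frac{\|f\|^2}b+\int_I\mu g-o(1)\ge\int_I\mu r-o(1)\ge\sqrt\eta\,\theta-o(1).\qquad\square$$

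### 5.5. The false activations die out

This is the only step that uses the sharp constant in (6).

**Proposition 3** (Return to quiet)**.** *There is a constant $\beta$ such that, for every fixed $b^*$, all times with $\beta\le b_t\le b^*$ are quiet.*

*Proof.* For a bounded scalar quantity $F_t$, write

$$\overline F=\lim_{b'\to\infty}\ \sup_{b^*>b'}\ \limsup_{\delta\to0}\ \max_{b'\le b_t\le b^*}F_t .$$

Let $\Theta^2=\overline{\langle X,KX\rangle}$, which is finite by Lemma 5. By (11) and (17),

$$\frac1{a_t}\sum_{u<t,\ u\text{ good}}\eta_u\theta_u^2\le\frac1{a_t}\sum_{u<t}Y_u^2+o(1)=\langle X,K_tX\rangle+o(1).\tag{24}$$

Fix $\vartheta>\Theta$, and put $B=\{|X|>\vartheta\}$ and $k_t=\int_BH_t$. For small $\epsilon$, separating the cases $|\mu|\le\epsilon\vartheta$ and $|\mu|>\epsilon\vartheta$ gives, on $B$,

$$\frac1{1+\eta\mu^2}\le\frac{d^2}{(1-\epsilon)^2\vartheta^2}+\frac1{\eta\epsilon^2\vartheta^2}.$$

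At good times, (11), (17) and Lemma 5 give

$$\|d_u1_B\|^2\le(1+\epsilon)\theta_u^2k_u+2(1+1/\epsilon)Y_u/b_u+o(1).$$

Insert these bounds into (10) at the good times with $b_u\ge b'$, where $b'$ is large. By Cauchy–Schwarz, $a_t^{-1}\sum\eta_uY_u/b_u\le2\|X\|/\sqrt{b'}$ over those times. Using (24),

$$k_t\le\frac{\nu(S)\,b'}{b_t}+\frac{C}{\sqrt{b'}}+\frac{1+\epsilon}{(1-\epsilon)^2}\,\frac{\langle X,K_tX\rangle}{\vartheta^2}\max_{b'\le b_u\le b_t}k_u+o(1).$$

Here $C$ depends on $\epsilon$, $\vartheta$ and $\pi$, but not on $b'$ or $b^*$. Pass to the limit, let $b'\to\infty$, and let $\epsilon\to0$. We obtain $\overline k\le(\Theta/\vartheta)^2\,\overline k$, so $\overline k=0$.

Lemma 5 now gives $\overline{\|1_BK\|}=0$. Only $X1_{B^c}$ contributes to $\Theta$, and (6) yields

$$\Theta^2\le(1-c)\vartheta^2 .$$

Letting $\vartheta\downarrow\Theta$ shows that $\Theta=0$. Hence $\overline k=0$ for every $\vartheta>0$. Since $H_t\le1$ and $\pi(\{0\})=0$, we get $\overline{\int_SH}=0$. Lemma 5 and Proposition 2 then give $\overline{\|K\|}=0$.

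Choose $\beta$ so that $\|K_t\|\le1/4+o(1)$ whenever $\beta\le b_t\le b^*$, for every fixed $b^*$. By (8), (16) and Proposition 2, $\alpha_t\ge a_t/2$ on $N$ outside mass $o(1)$. □

### 5.6. Convergence

*Proof of Theorem 1(a).* Let $s$ be the first time with $b_s\ge\beta$, and suppose that $s,\dots,t-1$ are quiet. Put $z_u=Z_u+e_u$ and $\omega(v)=\min(v,v^{-1/2})$. We claim that on $S$, with an absolute constant $C$,

$$\sum_{s\le u<t}g_u^2\le C\Big(a_t\,\omega(b_tX^2)+a_sb_sX^2+\sum_{s\le u<t}z_u^2\Big).\tag{25}$$

By scaling, take $X=1$, so that $r=\eta+z$. Let $C_0$ be a large absolute constant. While $b\le C_0$, it suffices to use $g^2\le r^2\le C(b^2+z^2)$ and the geometric growth of $b$.

For $b>C_0$, put $V=(\alpha-10)_+$ and $\Psi=bV$, and denote next values by a superscript $+$. If $|z|\le\eta/2$, the identity

$$\alpha-\alpha^+=\frac{\alpha(r^2-\eta)-\eta^2}{\alpha+\eta+r^2}$$

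and the monotonicity of $\alpha^+$ in $\alpha$ give $V-V^+\ge\min(V,\eta^2)/40$. The growth of $b$ adds at most $2b\min(\delta V,b)$ to $\Psi$, so $\Psi-\Psi^+\ge b\min(V,\eta^2)/80$. Since $|g|\le\frac32\min(\alpha,\eta)$, we obtain $g^2\le C(1+\Psi-\Psi^+)$.

If $|z|>\eta/2$, then both $g^2$ and $\Psi^+-\Psi$ are at most $Cz^2$. There are $O(\delta^{-1}\log b_t)$ steps with $b>C_0$, and at the first of them $\Psi\le\max(b_s,2C_0)^2/\delta$. Summing proves (25).

By Lemma 4 and (7), $\|f_u\|\le2\|g_u1_S\|$ and $\|z_u1_S\|=o(\|f_u\|)$. Integrating (25) over $S$ therefore gives

$$\frac1{a_t}\sum_{s\le u<t}\|f_u\|^2\le C'\Big(\int\omega(b_tx^2)\,\pi(dx)+\frac{\beta^2}{b_t}\Big),$$

where $C'$ depends only on $\pi$. The right side tends to zero as $b_t\to\infty$. Fix $b^*\ge8\beta$ so that it is at most $T_*$ whenever $b_t\ge b^*$.

Times from $s$ up to the horizon $b^*$ are quiet by Proposition 3. All later times are quiet by Lemma 4 and induction. So, for all sufficiently small $\delta$ and all large $t$,

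$$b_{t+1}\ge(1+\delta/2)\,b_t,\qquad\|d_t\|^2\le\frac{4\|f_t\|^2}{b_t^2}\le\frac8{\delta b_t}.$$

By Theorem 2, $\mathrm{MSE}_t=\mathbb E\,d_t^2$, which proves (a). Proposition 1 then gives $v_\infty=0$. □

## 6. CONCLUSION

With noiseless Gaussian measurements, the EM iterates of SBL obey an exact large-system law at every sampling ratio. As that ratio tends to zero, their recovery threshold is $\rho\sim1/(2\Lambda\log(1/\delta))$. To first order, learning the variances by EM therefore costs nothing relative to message passing with the true prior. An explicit threshold at fixed $\delta$, the noisy case, and a converse for iteration counts growing with $n$ remain open.
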